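# Updating the Gaussian graphical model with deterministic ridge penalties: exact consistency conditions and high-dimensional error rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ridge precision estimator that shrinks towards its own previous value is studied for independent Gaussian data sets of sizes $n_k$ and deterministic penalties $\lambda_k$. In fixed dimension it is consistent if and only if $\sum_k\lambda_k^{-1}=\infty$ and $n_k(1+\lambda_k)\to\infty$. Strong consistency is characterized too. For arbitrary dimension $p$, let the covariance matrix have spectrum in $[1,\kappa]$ and let the initial target be bounded. If every $n_k(1+\lambda_k)$ exceeds a sufficiently large multiple of $p$, the worst-case spectral norm error is determined, in probability, up to constants that depend on neither $p$ nor the number of updates. Under the same spectral bounds an explicit penalty attains the minimax rate $(p/N)^{1/2}$ from $N\ge p$ observations, even if they arrive one at a time. The equal-weight penalty $\lambda_k=k$ does not. For data sets of size $n$ and $q=p/n\to\infty$, it is uniformly consistent if and only if $N/p$ outgrows $(\log q)^{1/2}\exp\{(2\log q)^{1/2}\}$.

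*AMS subject classifications:* primary 62H12; secondary 62J07, 62L20.

*Keywords:* Inverse covariance; Ridge penalty; Shrinkage; Spectral norm; Stochastic proximal point method.

## 1. Introduction

Data on a molecular network seldom arrive all at once. Studies of the same system appear one after another, and each should refine what its predecessors found. In the Gaussian graphical model $\mathcal N(0_p,\Sigma)$ the network is the support of the precision matrix $\Omega=\Sigma^{-1}$. The task is therefore to keep an estimate of $\Omega$ up to date.

Van Wieringen, Stam, Peeters and van de Wiel [16] do this with the ridge precision estimator of [15]. Given a sample covariance matrix $S$ and a target $T$, that estimator maximizes
$$\log|\Omega|-\operatorname{tr}(S\Omega)-\tfrac12\lambda\|\Omega-T\|_F^2 .$$
At each update the previous estimate acts as the target. The main result of [16] (Theorem 3 and Corollary 1 there) asserts consistency in fixed dimension for large penalties that obey a ratio condition. It comes with no rate and no converse. High-dimensional asymptotics for the ridge update are left open, with the remark that assumptions like those for the graphical lasso may be needed.

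We settle these points for deterministic penalties. Theorem 1 gives matching upper and lower bounds on the worst-case spectral norm error in any dimension. It assumes bounded spectra and a lower bound on $n_k(1+\lambda_k)/p$, but no sparsity or incoherence, and it has no logarithmic loss. Theorem 2 gives necessary and sufficient conditions for weak and for strong consistency in fixed dimension. Theorem 3 shows that the lower bound on $n_k(1+\lambda_k)/p$ cannot be dropped, by locating the exact consistency threshold of the equal-weight penalty. Corollary 2 exhibits a rate-optimal penalty. All proofs are in Section 6.

### 1.1. Related work

The closest work is [16]. A regression counterpart is developed in [14]. For weighted averages of independent variables, consistency is governed by the largest weight [6], and our conditions extend this principle to a nonlinear matrix recursion.

The ridge update is a stochastic proximal point step of size $1/\lambda_k$. General convergence theory for such steps [1, 4, 11] works with step sizes whose sum diverges and whose squares are summable, under further regularity assumptions. Last-iterate rates for the objective value are obtained in [12]. Exponential summability of the step sizes is a known sufficient condition in stochastic approximation with sub-Gaussian noise [3]. Stochastic proximal gradient methods for a fixed penalized Gaussian likelihood, with growing Monte Carlo samples, are analysed in [2].

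These analyses use Euclidean geometry, which for matrices means the Frobenius norm. For unstructured $\Omega$, consistency in that norm takes $N\gg p^2$ observations, whereas the spectral norm takes only $N\gg p$. We know of no earlier analysis of the ridge update that reaches the latter regime.

Several of our tools are classical. The contour integral in Lemma 1 adapts Rosenblum's formula for the Sylvester equation [10]. Lemma 2 uses the standard net argument [13], and Lemma 4 a recursion of Lindley's type [8]. Comparison with a linearized recursion is customary in stochastic approximation [9].

## 2. Updating

The $k$th data set consists of $n_k\ge1$ draws from $\mathcal N(0_p,\Sigma)$, with $\Sigma\succ0$ and all draws independent. Let $S_k$ be the average of their outer products, and put $N_k=n_1+\dots+n_k$. The sizes $n_k$, the penalties $\lambda_k>0$ and the initial target $T\succeq0$ are deterministic. The scheme of [16] is $\hat\Omega_0=T$ and
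$$\hat\Omega_k=\Big\{\tfrac12(S_k-\lambda_k\hat\Omega_{k-1})+\big[\lambda_kI+\tfrac14(S_k-\lambda_k\hat\Omega_{k-1})^2\big]^{1/2}\Big\}^{-1}.$$
For $k\ge1$ the matrix $\hat\Sigma_k=\hat\Omega_k^{-1}$ is positive definite and satisfies the estimating equation
$$\lambda_k(\hat\Omega_k-\hat\Omega_{k-1})=\hat\Sigma_k-S_k. \tag{1}$$

Write $\Delta_k=\hat\Omega_k-\Omega$, and let $\|\cdot\|$ be the spectral norm. For $\kappa\ge1$ and $R\ge2$ define
$$\mathcal P(\kappa,R)=\{(\Sigma,T):\ I\preceq\Sigma\preceq\kappa I,\ \ 0\preceq T\preceq RI\}.$$
The lower bound $I$ fixes the scale. Dividing $\Sigma$ and the $S_k$ by $\sigma$, dividing the $\lambda_k$ by $\sigma^2$ and multiplying $T$ by $\sigma$ multiplies every $\hat\Omega_k$ by $\sigma$.

The error is described by the weights
$$\nu_k=\frac{\lambda_k}{1+\lambda_k},\qquad \alpha_k=1-\nu_k,\qquad b_k=\prod_{i=1}^k\nu_i,\qquad w_{j,k}=\alpha_j\frac{b_k}{b_j}\quad(j\le k),$$
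with $b_0=1$. Linear shrinkage [7] with parameters $\nu_k$ would give weight $b_k$ to the initial target and weight $w_{j,k}$ to $S_j$. Set
$$m_k=n_k(1+\lambda_k),\qquad v_k=\sum_{j=1}^k\frac{w_{j,k}^2}{n_j},\qquad u_k=\max_{1\le j\le k}\frac{w_{j,k}}{n_j},\qquad r_k=(pv_k)^{1/2}+pu_k .$$
Thus $u_k$ is the largest weight of a single observation, and $v_k\le u_k$.

**Theorem 1** (*Error rate, any dimension*). *For every $\kappa\ge1$ there is an $M=M(\kappa)$ such that the following holds for all $p,K\ge1$ and all sizes and penalties with $m_j\ge Mp$ for $j=1,\dots,K$.*

*(i) For $R\ge2$ and $\delta\in(0,1)$ there is a $C=C(\kappa,R,\delta)$ such that, for all $(\Sigma,T)\in\mathcal P(\kappa,R)$,*
$$P\{\|\hat\Omega_K-\Omega\|\le C(b_K+r_K)\}\ge1-\delta .$$

*(ii) There is an absolute constant $c>0$ such that, for $\Sigma=I$ and $T=2I$,*
$$P\{\|\hat\Omega_K-\Omega\|\ge c(b_K+r_K)\}\ge c .$$

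The penalties need not be monotone or bounded away from zero, and $K$ may be arbitrarily large relative to $p$. Since $v_K\le u_K$, the theorem has the following immediate consequence.

**Corollary 1** (*Consistency, growing dimension*). *Fix $\kappa$ and $R$. Consider a sequence of problems in which $p$, $K$, the sizes and the penalties all may vary, subject to $\min_{j\le K}m_j\ge M(\kappa)p$. Then $\|\hat\Omega_K-\Omega\|\to0$ in probability, uniformly over $\mathcal P(\kappa,R)$, if and only if $b_K\to0$ and $pu_K\to0$.*

The same criterion applies to $\hat\Sigma_K$. Indeed, $\|\hat\Sigma_K-\Sigma\|\le2\kappa^2\|\Delta_K\|$ when $\|\Delta_K\|\le1/(2\kappa)$, and $\|\Delta_K\|\le2\|\hat\Sigma_K-\Sigma\|$ when $\|\hat\Sigma_K-\Sigma\|\le1/2$.

In fixed dimension no side condition is needed, and the criterion holds for each individual parameter.

**Theorem 2** (*Consistency, fixed dimension*). *Fix $p$, $\Sigma\succ0$ and $T\succeq0$.*

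*(i) $\hat\Omega_k\to\Omega$ in probability if and only if $\sum_k\lambda_k^{-1}=\infty$ and $n_k(1+\lambda_k)\to\infty$.*

*(ii) $\hat\Omega_k\to\Omega$ almost surely if and only if $\sum_k\lambda_k^{-1}=\infty$ and $\sum_k\exp\{-\varepsilon n_k(1+\lambda_k)\}<\infty$ for every $\varepsilon>0$.*

A constant penalty is thus consistent exactly when $n_k\to\infty$. For constant $n_k$, the penalty $\log(k+1)$ is weakly but not strongly consistent. The penalty $\log^2(k+1)$ is strongly consistent, although its reciprocals are not square summable.

Theorem 2 also corrects [16]. The ratio condition in Theorem 3 of that paper is printed without its limiting value, which we read as zero. It then admits $\lambda_k=(k+1)^2$, for which the estimator is inconsistent. Likewise, asymptotic unbiasedness (Theorem 2 there) cannot hold for all penalty sequences. By (7) below, $\hat\Sigma_k\succeq(\|T\|^2+2\sum_j\lambda_j^{-1})^{-1/2}I$, which rules it out whenever $\|T\|^2+2\sum_j\lambda_j^{-1}<\|\Omega\|^2$.

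## 3. What drives the error

### 3.1. Contraction

Put $\gamma_k=1/\lambda_k$ and $\xi_k=S_k-\Sigma$. Because $\hat\Sigma_k-\Sigma=-\hat\Sigma_k\Delta_k\Sigma$, equation (1) is equivalent to
$$\Delta_k+\gamma_k\hat\Sigma_k\Delta_k\Sigma=\Delta_{k-1}-\gamma_k\xi_k. \tag{2}$$
The left factor $\hat\Sigma_k$ is random and changes with $k$, but the right factor $\Sigma$ never changes. Any number of steps can therefore be written as a single contour integral around the spectrum of $\Sigma$. This yields contraction in spectral norm with one dimension-free constant for the whole product, rather than one constant per step (Lemma 1).

### 3.2. Linearization

Replacing $\hat\Sigma_k$ by $\Sigma$ in (2) gives the linear recursion
$$G_0=0,\qquad G_k+\gamma_k\Sigma G_k\Sigma=G_{k-1}-\gamma_k\xi_k .$$
The norm of $G_K$ is at most of order $r_K$. The next result controls the remainder.

**Proposition 1** (*Linearization*). *There are $M_1,c>0$, depending only on $\kappa$, with the following property. Let $\delta\in(0,1)$, $\theta>0$, $M\ge M_1$ and $(\Sigma,T)\in\mathcal P(\kappa,R)$, and suppose $m_j\ge Mp$ for $j\le K$. Put*
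$$\pi(M,\theta)=2\sum_{l\ge0}\exp\big(-c\max\{M,\theta e^{30l}\}\big).$$
*Then there is an event $\mathcal A$ with $P(\mathcal A^c)\le\delta+\pi(M,\theta)$ such that*
$$E\big(\|\Delta_K-G_K\|1_{\mathcal A}\big)\le C\{b_K+(\theta+M^{-1/2})r_K\},$$
*where $C$ depends only on $\kappa$, $R$ and $\delta$.*

Note that $\pi(M,\theta)\to0$ when either argument tends to infinity and the other stays fixed. A large $\theta$ gives the upper bound in Theorem 1. A small $\theta$ with a large $M$ gives the lower bound.

## 4. Practical consequences

### 4.1. Equal weights

For data sets of equal size, $\lambda_k=k$ gives $w_{j,K}=1/(K+1)$ for all $j$. It is the ridge analogue of pooling, so one might expect consistency as soon as $N_K/p\to\infty$. This is false.

**Theorem 3** (*Threshold, equal weights*). *Fix $\kappa$ and $R$, and let $n_k=n$ and $\lambda_k=k$. Consider a sequence of problems with $q=p/n\to\infty$, and put*
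$$K_*=q\,(\log q)^{1/2}\exp\{(2\log q)^{1/2}\}.$$

*(i) If $K/K_*\to\infty$, then $\|\hat\Omega_K-\Omega\|\to0$ in probability, uniformly over $\mathcal P(\kappa,R)$.*

*(ii) If $K\ge1$, $K/K_*$ is bounded and $\Sigma=T=I$, then $P(\|\hat\Omega_K-\Omega\|\ge c)\to1$ for some $c>0$.*

Passing to subsequences shows that uniform consistency is equivalent to $K/K_*\to\infty$. The excess factor $K_*/q$ outgrows every power of $\log q$, and part (ii) holds even though the initial target is perfect. The cause is that early updates inflate the estimated precision in directions not yet observed, and the inflation wears off slowly. Since $b_K+r_K\to0$ whenever $K/q\to\infty$, the condition on the $m_j$ cannot be removed from Theorem 1(i).

### 4.2. A rate-optimal penalty

The defect disappears if the initial target is counted as $p$ observations.

**Corollary 2** (*Minimax rate*). *For arbitrary sizes $n_k$ let $\lambda_k=(p+N_{k-1})/n_k$, with $N_0=0$. For $\delta\in(0,1)$ there is a $C=C(\kappa,R,\delta)$ such that, for all $p,K\ge1$ and $(\Sigma,T)\in\mathcal P(\kappa,R)$,*
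$$P\{\|\hat\Omega_K-\Omega\|\le C(p/N_K)^{1/2}\}\ge1-\delta .$$

For $\kappa>1$ and $N_K\ge p$ this is the minimax rate for estimators with access to all data. Rank-one perturbations of the identity already force that rate for $\Sigma$ [5], and inversion is bi-Lipschitz on the parameter class. If $\Sigma\succeq\sigma I$ for a known $\sigma$, the penalty should be multiplied by $\sigma^2$.

## 5. Conclusion and discussion

Two quantities decide whether ridge updating succeeds: the weight left on the initial target and the largest weight of a single observation. In fixed dimension both must vanish, and nothing more is required. In growing dimension, with bounded spectra and $m_j\ge Mp$ throughout, uniform consistency requires the second to be $o(1/p)$. If early penalties are too weak for the dimension, a nonlinear effect delays consistency, as Theorem 3 quantifies.

Our results do not cover penalties chosen by cross-validation. The lower bound in Theorem 1 is a worst-case statement, and we have not optimized the dependence of the constants on $\kappa$ and $R$.

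## 6. Proofs

Unless stated otherwise, $I\preceq\Sigma\preceq\kappa I$, and $C,c$ are positive constants that depend only on $\kappa$ and may change from line to line. Extreme eigenvalues are denoted by $d_{\min}$ and $d_{\max}$. Put $h_k=\|\hat\Omega_k\|$ and $t_k=\alpha_1+\dots+\alpha_k$.

We have $\gamma_j\nu_j=\alpha_j$, and $b_k/b_j\le e^{-(t_k-t_j)}$ for $j\le k$. Comparison with an integral gives, for $0<a\le1$,
$$\sum_{j>s}\alpha_j(b_j/b_s)^a\le1/a,\qquad\sum_{j\le k}\alpha_j(b_k/b_j)^a\le3/a. \tag{3}$$
The definitions give, for $1\le j\le k$,
$$r_k\ge r_j\frac{b_k}{b_j},\qquad r_k\ge\frac{p\,b_k}{m_jb_j},\qquad r_k\le2M^{-1/2}\ \text{ if }\min_{i\le k}m_i\ge Mp\text{ and }M\ge1. \tag{4}$$

As $\hat\Omega_s$ is independent of later data, any result may be applied conditionally to the scheme *restarted* at time $s$ with target $\hat\Omega_s$. Restarting replaces $b_K$ by $b_K/b_s$ and does not increase $r_K$.

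The proof of Proposition 1 rests on four lemmas.

**Lemma 1.** *For $i=1,\dots,l$ let $A_i\succeq d_iI$ be symmetric, with $d_i>0$, and let $g_i>0$. The maps $L_i(X)=X+g_iA_iX\Sigma$ on $p\times p$ matrices are invertible, and*
$$\|L_l^{-1}\cdots L_1^{-1}X\|\le C\,\|X\|\prod_{i=1}^l(1+g_id_i)^{-1}.$$

**Proof.** If $\Pi_\sigma$ is the spectral projection of $\Sigma$ for the eigenvalue $\sigma$, then $L_i(X\Pi_\sigma)=(I+g_i\sigma A_i)X\Pi_\sigma$. So $L_i$ is invertible, and by Cauchy's formula
$$L_l^{-1}\cdots L_1^{-1}X=\frac1{2\pi\mathrm i}\oint F(z)X(zI-\Sigma)^{-1}dz,\qquad F(z)=(I+g_lzA_l)^{-1}\cdots(I+g_1zA_1)^{-1}.$$
The contour may be any simple one in $\{\operatorname{Re}z>0\}$ that surrounds $[1,\kappa]$.

Put $x=\operatorname{Re}z$, $\beta_i=g_id_i/(1+g_id_i)$ and $\beta=\sum_i\beta_i$. Since $A_i$ is symmetric, $\|(I+g_izA_i)^{-1}\|\le(1+g_id_ix)^{-1}$. Moreover,
$$1+g_id_ix=(1+g_id_i)(1-\beta_i+\beta_ix)\ge(1+g_id_i)x^{\beta_i}.$$
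Hence $\|F(z)\|\le x^{-\beta}\prod_i(1+g_id_i)^{-1}$.

Let $\epsilon=1/(\beta+2)$. Take the triangle with apex $1-\epsilon$, two sides of slope $\pm1$, and a vertical side at $x=\kappa+1$. On the vertical side $x^{-\beta}\|(zI-\Sigma)^{-1}\|\le1$, and its length is at most $2(\kappa+1)$. The slanted sides are at distance at least $\epsilon/2$ from $[1,\kappa]$. It remains to bound $(\beta+2)\int_{1-\epsilon}^{\kappa+1}x^{-\beta}dx$. As $(1-\epsilon)^{-\beta}\le e$, this is at most $4e(\kappa+1)$ for $\beta\le2$, and at most $e(\beta+2)/(\beta-1)\le4e$ for $\beta>2$. □

Next we consider the noise. For $k\ge s$ put
$$Z^s_k=\sum_{j=s+1}^kw_{j,k}\xi_j .$$
Call $(s,K]$ *quiet* if $\|Z_k^s\|\le\eta:=1/(100\kappa)$ for all $s<k\le K$.

Split the indices after $s$ into consecutive blocks $B_0,B_1,\dots$, closing a block as soon as its $\alpha_j$ sum to at least 30. That sum is then below 31. A last block cut off by the horizon is called incomplete. Let
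$$\zeta_l=\max_{k\in B_l}\Big\|\sum_{j\in B_l,\,j\le k}\alpha_j\xi_j\Big\| .$$
Since $b_k/b_j$ increases in $j$, summation by parts within each block gives
$$\|Z_k^s\|\le2\zeta_l+2\sum_{i<l}e^{-30(l-1-i)}\zeta_i\le5\max_{i\le l}\zeta_i,\qquad k\in B_l. \tag{5}$$

**Lemma 2.**

*(i) $E\|Z_k^s\|^4+E\|G_k\|^4\le Cr_k^4$.*

*(ii) For $0<x\le1$, $P(\zeta_l>x)\le2\cdot9^p\exp(-cx^2\min_{j\in B_l}m_j)$.*

*(iii) Let $M$ exceed a constant depending only on $\kappa$. If $m_j\ge p\max\{M,\theta e^{t_j-t_s}\}$ for $s<j\le K$, then $(s,K]$ is quiet with probability at least $1-\pi(M,\theta)$.*

**Proof.** Let $y\sim\mathcal N(0_p,\Sigma)$ and let $A$ be symmetric. Diagonalization and the inequality $-x-\frac12\log(1-2x)\le2x^2$ for $|x|\le\frac14$ give
$$\log E\exp\{\tau(y^\top Ay-\operatorname{tr}A\Sigma)\}\le2\tau^2\kappa^2\|A\|_F^2\quad\text{if }|\tau|\kappa\|A\|_F\le\tfrac14 .$$
Take deterministic symmetric $A_j$ with $\|A_j\|_F\le c_j$, and put $V=\sum_jc_j^2/n_j$ and $U=\max_jc_j/n_j$. Doob's inequality and optimization over $\tau$ yield
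$$P\Big(\max_k\Big|\sum_{j\le k}\operatorname{tr}(A_j\xi_j)\Big|>x\Big)\le2\exp\big(-c\min\{x^2/V,\ x/U\}\big). \tag{6}$$
The unit sphere has a $\frac14$-net of at most $9^p$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net [13].

For a unit vector $a$, the form $a^\top Z_k^sa$ is a sum as in (6) with $c_j=w_{j,k}$. So is $a^\top G_ka$. Indeed, in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i\ge1$,
$$(G_k)_{ii'}=-\sum_{j\le k}\gamma_j\prod_{j'=j}^k(1+\gamma_{j'}\sigma_i\sigma_{i'})^{-1}(\xi_j)_{ii'},$$
and the coefficient of $(\xi_j)_{ii'}$ is at most $w_{j,k}$ in absolute value. By a union bound, either norm exceeds $C(1+x)r_k$ with probability at most $2e^{-x}$. This proves (i).

For (ii) take $c_j=\alpha_j$, so that $V\le31/\min m_j$ and $U=1/\min m_j$.

For (iii) note that $t_j-t_s\ge30l$ on $B_l$. Use (5) and sum (ii) over $l$ with $x=\eta/5$. For large $M$ the factor $9^p$ is absorbed by halving $c$. □

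The third lemma is deterministic.

**Lemma 3.** *For every $k\ge1$,*
$$h_k-h_{k-1}\le\gamma_k\{1/h_k-d_{\min}(S_k)\},\qquad h_k^2\le h_{k-1}^2+2\gamma_k. \tag{7}$$
*Suppose further that $(s,K]$ is quiet and $h_s\le H$. Let $s'$ be the largest index in $[s,K]$ with $\sum_{s<j\le s'}\gamma_j\le1$. Put $z_k=\|Z_k^s\|$ and $x_k=d_{\max}(\hat\Omega_k+Z_k^s)$. Then for $s'<k\le K$ we have $\|\hat\Sigma_k\|\le4\kappa$ and*
$$x_k-x_{k-1}\le\gamma_k(1/x_k-1+5\kappa z_k)\quad\text{if }x_k\ge1. \tag{8}$$
*Moreover, for $s\le k\le K$,*
$$h_k\le\max\{5/4,\ H+2-(t_k-t_s)/10\}. \tag{9}$$

**Proof.** Evaluating (1) at a top eigenvector of $\hat\Omega_k$ gives the first inequality in (7). The second follows from $h_k^2-h_{k-1}^2\le2h_k(h_k-h_{k-1})$.

Write $Z_k=Z_k^s$ and $Y_k=\hat\Omega_k+Z_k$. Since $Z_k-Z_{k-1}=\gamma_k(\xi_k-Z_k)$,
$$Y_k-Y_{k-1}=\gamma_k(\hat\Sigma_k-\Sigma-Z_k). \tag{10}$$

Let $a$ be a unit eigenvector for $y_k=d_{\min}(Y_k)$. Then $a^\top\hat\Sigma_ka\ge1/(a^\top\hat\Omega_ka)\ge1/(y_k+\eta)$. If $y_k\le1/(3\kappa)$, then (10) gives
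$$y_k-y_{k-1}\ge\gamma_k\{1/(y_k+\eta)-\kappa-\eta\}\ge\gamma_k .$$
Thus $y_k\ge\min\{1/(3\kappa),\,y_{k-1}+\gamma_k\}$, with $y_s\ge0$. For $k>s'$ it follows that $y_k\ge1/(3\kappa)$, and so $\hat\Omega_k\succeq I/(4\kappa)$.

Now let $k>s'$ and let $a$ be a unit eigenvector for $x_k$. Multiplying $\hat\Omega_ka=x_ka-Z_ka$ by $a^\top\hat\Sigma_k$ gives
$$x_k\,a^\top\hat\Sigma_ka=1+a^\top\hat\Sigma_kZ_ka\le1+4\kappa z_k .$$
With (10) and $\Sigma\succeq I$ this proves (8). In particular,
$$x_k\le\max\{6/5,\ x_{k-1}-\gamma_k/10\},\qquad k>s'. \tag{11}$$
For $k\le s'$ we have $h_k\le H+\sqrt2$ by (7), and $t_k-t_s\le1$. Combining this with (11), $\gamma_k\ge\alpha_k$ and $|h_k-x_k|\le\eta$ gives (9). □

Over a long horizon, noisy blocks are bound to occur. The last lemma shows that their effects do not accumulate.

**Lemma 4.** *There is an $M_1=M_1(\kappa)$ such that, if $m_j\ge M_1p$ for $j\le s$, then*
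$$P(h_s>\|T\|+62+2x)\le C/x\qquad\text{for all }x\ge1 .$$

**Proof.** Split $(0,s]$ into complete blocks, numbered $1,\dots,L$ here, and a possibly empty incomplete block $L+1$. For large $M_1$, Lemma 2(ii) and (5) show that each complete block is quiet with probability at least $1-e^{-70}$. These events are independent. Over a quiet complete block, (9) gives $h_{\rm end}\le\max\{5/4,h_{\rm start}-1\}$.

In an arbitrary block we use (7). A step with $\gamma_k\le1$ has $\gamma_k\le2\alpha_k$, so $h_k\le\max\{1,h_{k-1}+2\alpha_k\}$. A step with $\gamma_k>1$ has $\alpha_k>\frac12$, so $n_k\ge M_1p/2$, and it satisfies $h_k\le\max\{h_{k-1},\|S_k^{-1}\|\}$. A block has at most 62 steps of this second kind. Let $X_l$ be the maximum of 3 and their values $\|S_k^{-1}\|$ in block $l$.

We claim that $EX_l^2\le C$. For such a step let $W=\Sigma^{-1/2}S_k\Sigma^{-1/2}$, so that $\|S_k^{-1}\|\le\|W^{-1}\|$. Each diagonal entry of $W^{-1}$ is distributed as $n_k/\chi^2_{n_k-p+1}$. Hence $E\|W^{-1}\|^4\le E(\operatorname{tr}W^{-1})^4\le Cp^4$ if $M_1\ge40$. By (6) and the net, $P(\|W^{-1}\|>2)\le2\cdot9^pe^{-cn_k}$. The Cauchy–Schwarz inequality gives
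$$E\|W^{-1}\|^2\le4+Cp^2(9^pe^{-cn_k})^{1/2}\le C$$
for large $M_1$, which proves the claim.

Put $\epsilon_l=-1$ for a quiet complete block and $\epsilon_l=62$ otherwise. In every block, $h_{\rm end}\le\max\{h_{\rm start},X_l\}+\epsilon_l$. Iterating,
$$h_s\le\|T\|+62+\max_{1\le l\le L+1}\Big(X_l+\sum_{i=l}^L\epsilon_i\Big).$$
For $i\le L$ we have $Ee^{\epsilon_i}\le e^{-1}+e^{-8}\le e^{-1/2}$. With $d=L+1-l$, therefore,
$$P\Big(\sum_{i=l}^L\epsilon_i>x-d/4\Big)\le e^{-x-d/4},\qquad P(X_l>x+d/4)\le\frac C{(x+d/4)^2}.$$
Summing over $d\ge0$ completes the proof. □

**Proof of Proposition 1.** *Step 1: a preliminary bound.* Suppose that $(s,K]$ is quiet and $h_s\le H$, with $H\ge1$. We use the notation of Lemma 3 and let constants depend on $H$ too. Note that $b_{s'}\ge b_s/e$ and $\|\Delta_{s'}\|\le H+2$.

By (10), the matrix $D_k=\Delta_k+Z_k$ satisfies
$$D_k+\gamma_k\hat\Sigma_kD_k\Sigma=D_{k-1}+\gamma_k(\hat\Sigma_kZ_k\Sigma-Z_k).$$
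For $k>s'$ the last term has norm at most $C\gamma_kz_k$. We apply Lemma 1 with $A_i=\hat\Sigma_i$ and $d_i=1/h_i$. We have
$$\frac{1+\gamma_i}{1+\gamma_i/h_i}=1+\frac{\gamma_i(h_i-1)}{h_i+\gamma_i}\le\exp\{\alpha_i(h_i-1)_+\}.$$
By (9), $(h_i-1)_+$ is at most $H+2$, and it is at most $\frac14$ once $t_i-t_s\ge10(H+2)$. Hence, for $s<j\le k\le K$,
$$\prod_{i=j}^k(1+\gamma_i/h_i)^{-1}\le C\nu_j\frac{b_k}{b_j}e^{(t_k-t_j)/4}\le C\nu_j(b_k/b_j)^{3/4}.$$
Solving the recursion from time $s'$ gives, for $s'<k\le K$,
$$\|\Delta_k\|\le C\{(b_k/b_s)^{3/4}+\bar z_k\},\qquad\bar z_k=z_k+\sum_{j=s+1}^k\alpha_j(b_k/b_j)^{3/4}z_j. \tag{12}$$

*Step 2: recovering the exponent one.* Let
$$Q_k=\hat\Sigma_k-\Sigma+\Sigma\Delta_k\Sigma=\Sigma\Delta_k\hat\Sigma_k\Delta_k\Sigma\succeq0 .$$
Then (1) reads
$$\Delta_k+\gamma_k\Sigma\Delta_k\Sigma=\Delta_{k-1}-\gamma_k\xi_k+\gamma_kQ_k, \tag{13}$$
and $\|Q_k\|\le4\kappa^3\|\Delta_k\|^2$ for $k>s'$. Subtract the recursion for $G_k$ and apply Lemma 1 with $A_i=\Sigma$ and $d_i=1$:
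$$\|\Delta_K-G_K\|\le C\frac{b_K}{b_{s'}}\|\Delta_{s'}-G_{s'}\|+C\sum_{j=s'+1}^Kw_{j,K}\|\Delta_j\|^2 .$$
Insert (12). By (3), $\sum_{j>s}w_{j,K}(b_j/b_s)^{3/2}\le2b_K/b_s$. Therefore
$$\|\Delta_K-G_K\|\le C\frac{b_K}{b_s}(1+\|G_{s'}\|)+CJ,\qquad J=\sum_{j=s+1}^Kw_{j,K}\bar z_j^2. \tag{14}$$
This also holds when $s'=K$.

*Step 3: the mean of $J$.* Here $s$ is deterministic and expectations are unconditional. Put $\epsilon=2M^{-1/2}$ and $\rho_j=r_Kb_j/(\epsilon b_K)$. By Lemma 2(i) and (4),
$$(Ez_j^2)^{1/2}\le C\epsilon\min\{1,\rho_j\}\le C\epsilon\min\{1,\rho_j^{2/3}\}.$$
Apply Minkowski's inequality to $\bar z_j$, using (3) once with $a=3/4$ and once with $a=3/4-2/3$. This gives $E\bar z_j^2\le C\epsilon^2\min\{1,\rho_j^{4/3}\}$. As $w_{j,K}=\alpha_jr_K/(\epsilon\rho_j)$,
$$EJ\le C\epsilon r_K\sum_{j\le K}\alpha_j\min\{\rho_j^{-1},\rho_j^{1/3}\}\le C\epsilon r_K .$$
For the last inequality, split the sum where the decreasing sequence $\rho_j$ falls below one and apply (3) to each part.

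*Step 4: the choice of $s$.* Let $s$ be the largest index in $[0,K]$ with $b_K/b_s\le3\theta r_K$, and let $s=0$ if there is none. In both cases
$$b_K/b_s\le b_K+3\theta r_K .$$
If $s<K$, then $b_K/b_{s+1}>3\theta r_K$. So (4) gives, for $s<j\le K$,
$$m_j\ge\frac{p\,b_K}{r_Kb_j}\ge3\theta p\,\frac{b_{s+1}}{b_j}\ge\theta p\,e^{t_j-t_s}.$$
By Lemma 2(iii), after enlarging $M_1$ if necessary, $(s,K]$ is quiet except with probability $\pi(M,\theta)$. By Lemma 4 there is an $H=H(\kappa,R,\delta)$ with $P(h_s>H)\le\delta$.

Let $\mathcal A$ be the event that $(s,K]$ is quiet and $h_s\le H$. The index $s'$ is deterministic, and $E\|G_{s'}\|\le C$ by Lemma 2(i) and (4). Taking expectations in (14) on $\mathcal A$ finishes the proof. □

**Proof of Theorem 1.** (i) Apply Proposition 1 with $\delta/3$ in place of $\delta$, with $M=M_1$, and with $\theta$ so large that $\pi(M_1,\theta)\le\delta/3$. Together with Lemma 2(i) this gives $E(\|\Delta_K\|1_{\mathcal A})\le C(b_K+r_K)$. Markov's inequality gives the claim.

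(ii) Let $\Sigma=I$ and $T=2I$, so all constants are absolute. Here $G_K=-Z$, where $Z=Z_K^0$. For standard normal $y$,
$$E\|yy^\top-I\|_F^2=p(p+1),\qquad E\|yy^\top-I\|^2\ge E(y^\top y-1)^2=p^2+1 .$$
The first identity gives $E\|Z\|^2\ge E\|Z\|_F^2/p\ge pv_K$. Condition on an observation of weight $u_K$ and apply Jensen's inequality. The second bound then gives $E\|Z\|^2\ge p^2u_K^2$. Hence $E\|Z\|^2\ge r_K^2/4$. By Lemma 2(i) and the Paley–Zygmund inequality, $P(\|Z\|\ge r_K/4)\ge c_0$ for some $c_0\in(0,1)$.

Apply Proposition 1 with $\delta=c_0/4$, and let $C$ be its constant. Choose $c_1$ and $\theta$ small, and then $M$ large, so that
$$C(c_1+\theta+M^{-1/2})\le c_0/32,\qquad\pi(M,\theta)\le c_0/4 .$$
If $b_K\le c_1r_K$, Markov's inequality gives $P(\|\Delta_K-G_K\|>r_K/8)\le3c_0/4$. So $\|\Delta_K\|\ge r_K/8$ with probability at least $c_0/4$.

If $b_K>c_1r_K$, use (13) with $\Delta_0=I$ and $Q_k\succeq0$. It gives $\Delta_K\succeq b_KI-Z$. The entry $Z_{11}$ is a weighted sum of independent centred $\chi_1^2$ variables, so $EZ_{11}^4\le15(EZ_{11}^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,
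$$P(Z_{11}\le0)\ge\frac{(E|Z_{11}|)^2}{4EZ_{11}^2}\ge\frac{(EZ_{11}^2)^2}{4EZ_{11}^4}\ge\frac1{60}.$$
On this event $\|\Delta_K\|\ge b_K$.

In both cases the claim follows. Take for $M(\kappa)$ the larger of the values needed in (i) and (ii). □

**Proof of Theorem 2.** Rescaling changes $\lambda_k$ and $m_k$ by bounded factors and leaves the conditions intact. So assume $I\preceq\Sigma\preceq\kappa I$. The statements $\sum_k\gamma_k=\infty$, $t_k\to\infty$ and $b_k\to0$ are equivalent.

*Sufficiency in (i).* Choose $s$ with $m_j\ge M(\kappa)p$ for all $j>s$. By (7), $h_s$ has a deterministic bound. We have $b_K/b_s\to0$, and $u_K=\max_{j\le K}b_K/(b_jm_j)\to0$ because $b_K\to0$ and $m_j\to\infty$. Apply Theorem 1(i) to the scheme restarted at $s$.

*Sufficiency in (ii).* Split all indices into blocks. These are finite, as $t_k\to\infty$. By Lemma 2(ii),
$$\sum_lP(\zeta_l>x)\le2\cdot9^p\sum_je^{-cx^2m_j}<\infty\qquad\text{for every }x\in(0,1].$$
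So $\zeta_l\to0$ almost surely. By (5), almost every path has a block boundary $s$ such that $(s,\infty)$ is quiet and $z_k\to0$. Then $\bar z_k\to0$, by (3) and $b_k\to0$. The pathwise bound (12) gives $\Delta_k\to0$.

*Necessity of the conditions on $m_k$.* By (1),
$$\alpha_k\xi_k=\alpha_k(\hat\Sigma_k-\Sigma)-\nu_k(\Delta_k-\Delta_{k-1}).$$
Consistency in either sense thus forces $\alpha_k\xi_k\to0$ in the same sense. The variables $\alpha_k(\xi_k)_{11}/\Sigma_{11}$ are independent and distributed as $(\chi^2_{n_k}-n_k)/m_k$. Uniformly in $n\ge1$ and $x\ge0$,
$$P(\chi_n^2-n>x)\ge P(\chi^2_{n-1}\ge n-1)\,P(\chi_1^2>1+x)\ge ce^{-x},$$
where $\chi_0^2=0$. Take $x=\varepsilon m_k$. Convergence in probability then gives $m_k\to\infty$. Almost sure convergence gives $\sum_ke^{-\varepsilon m_k}<\infty$, by the second Borel–Cantelli lemma.

*Necessity of $\sum_k\gamma_k=\infty$.* Suppose that the sum is finite and $\hat\Omega_k\to\Omega$ in probability. By (1),
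$$\hat\Omega_k+\sum_{j\le k}\gamma_jS_j=T+\sum_{j\le k}\gamma_j\hat\Sigma_j,$$
which increases in the Loewner order. The series $\sum_j\gamma_jS_j$ converges almost surely, as its trace has finite mean, and $h_k$ is bounded by (7). Hence $\hat\Omega_k$ converges almost surely, necessarily to $\Omega$. In particular, $\sup_k\|\hat\Sigma_k\|<\infty$ almost surely.

Run the scheme again with $S_1$ replaced by an independent copy and all later data unchanged. Mark this run by primes. For $k\ge2$, (1) gives
$$\|\hat\Omega_{k-1}-\hat\Omega'_{k-1}\|\le\big(1+\gamma_k\|\hat\Sigma_k\|\|\hat\Sigma_k'\|\big)\|\hat\Omega_k-\hat\Omega_k'\| .$$
The product of these factors is finite, and both runs converge to $\Omega$. So $\hat\Omega_1=\hat\Omega_1'$ almost surely. By (1), $S_1=S_1'$ almost surely, which is impossible. □

**Proof of Theorem 3.** Here $\gamma_k=1/k$, $b_k=1/(k+1)$ and $m_k=n(k+1)$. Also $r_k\le2(q/k)^{1/2}$ for $k\ge q$. Put $y=(2\log q)^{1/2}$ and
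$$\phi(x)=x+\log(x-1),\qquad x>1 .$$
This function is increasing and concave, with $1/x-1=-1/\phi'(x)$. On $[2,\infty)$ it satisfies $1\le\phi'\le2$ and $|\phi''|\le1$.

(i) Fix $\delta>0$ and let $s=\lceil Aq\rceil$ with $A\ge1$. For $j>s$,
$$m_j=n(s+1)\,b_s/b_j\ge Ap\,e^{t_j-t_s}.$$
By Lemma 2(i), $E\sum_{k>s}\gamma_kz_k\le CA^{-1/2}$. Using Lemma 2(iii), choose $A$ so that, with probability at least $1-\delta$, the interval $(s,\infty)$ is quiet and $\sum_{k>s}\gamma_kz_k\le1$. We work on this event, with constants depending on $\kappa$, $R$ and $\delta$. In Lemma 3 we have $s'+1\le e(s+1)$, and $x_{s'}\le y+C$ by (7).

Suppose that $x_{K_1}>2$ for some $K_1>s'$. By (11), $x_k$ then decreases and exceeds 2 on $[s',K_1]$. For $s'<k\le K_1$, concavity and (8) give
$$\begin{aligned}\phi(x_k)-\phi(x_{k-1})&\le\gamma_k\phi'(x_{k-1})\Big\{5\kappa z_k-\frac1{\phi'(x_k)}\Big\}\\&\le-\gamma_k+\gamma_k(x_{k-1}-x_k)+10\kappa\gamma_kz_k .\end{aligned}$$
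Summing over $k$,
$$2<\phi(x_{K_1})\le\phi(x_{s'})-\log\frac{K_1+1}{s'+1}+\frac{x_{s'}}s+10\kappa .$$
Since $\phi(x_{s'})\le y+\log y+C$, this forces $K_1\le Cqye^y$, which is a constant multiple of $K_*$.

So there is a deterministic $K_1=\lceil C'K_*\rceil$ with $h_{K_1}\le3$ on our event. For large $q$ we have $m_j\ge M(\kappa)p$ for all $j>K_1$. Restart at $K_1$ and apply Theorem 1(i). With probability at least $1-2\delta$,
$$\|\Delta_K\|\le C\{K_*/K+(q/K)^{1/2}\},$$
and the right-hand side tends to zero.

(ii) Let $s=\lceil q\rceil-1$, so that $ns<p$. Choose, as a measurable function of the first $ns$ observations, a unit vector $a$ orthogonal to all of them. Put $g_k=a^\top\hat\Omega_ka$, so that $\|\Delta_k\|\ge g_k-1$. By (1) and $a^\top\hat\Sigma_ka\ge1/g_k$,
$$g_k-g_{k-1}\ge\gamma_k(1/g_k-a^\top S_ka).$$

For $k\le s$ the last term vanishes. Thus $g_k$ increases from $g_0=1$, and $g_1\ge3/2$, which settles the case $K\le s$. Squaring $g_{k-1}\le g_k-\gamma_k/g_k$ gives $g_k^2\ge g_{k-1}^2+2\gamma_k-\gamma_k^2$. Hence $g_s\ge y-C$.

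For $k>s$, the variables $a^\top S_ka-1$ are independent and centred given $a$, with variance $2/n$. Let
$$U_k=\sum_{j=s+1}^k\gamma_j(a^\top S_ja-1),\qquad\mu=\sup_{k\ge s}|U_k| .$$
Doob's inequality gives $E\mu^2\le8/s\to0$. The sequence $f_k=g_k+U_k+\mu$ satisfies $f_k\ge g_k$, and therefore
$$f_k-f_{k-1}\ge\gamma_k(1/f_k-1).$$
As $f_s>1$, this inequality forces $f_k>1$ for all $k\ge s$. By concavity,
$$\phi(f_k)-\phi(f_{k-1})\ge\phi'(f_k)(f_k-f_{k-1})\ge-\gamma_k .$$
Summing and exponentiating gives, for large $q$,
$$(f_K-1)e^{f_K}\ge(g_s-1)e^{g_s}\,s/K\ge cK_*/K .$$
If $K/K_*$ is bounded, $f_K-1$ is therefore bounded below by a positive constant. Finally, $\|\Delta_K\|\ge f_K-1-2\mu$, and $\mu\to0$ in probability. □

**Proof of Corollary 2.** For this penalty,
$$m_k=p+N_k,\qquad b_k=\frac p{p+N_k},\qquad\frac{w_{j,K}}{n_j}=\frac1{p+N_K}.$$
Hence $r_K\le2\{p/(p+N_K)\}^{1/2}$.

Take $M=M(\kappa)>1$, and let $s$ be the largest index in $[0,K]$ with $p+N_s<Mp$. Then $\sum_{j\le s}\gamma_j\le N_s/p<M$, so $h_s^2\le R^2+2M$ by (7).

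If $s=K$, the error is bounded and $p/N_K>1/M$, which gives the claim. Otherwise $m_j\ge Mp$ for all $j>s$, and $b_K/b_s\le Mp/(p+N_K)$. Theorem 1(i), applied to the scheme restarted at $s$, completes the proof. □
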